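# Combinatorial Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Cesa-Bianchi and Lugosi's regret bound for their forecaster COMBAND. The bound keeps its constant and holds for every action set $\mathcal S\subseteq\{0,1\}^d$, every exploration distribution of full support, and adaptive opponents with losses in $[0,1]^d$. We only correct a misprint in the mixing coefficient. One scalar identity controls both the size and the second moment of the loss estimates, so no inverse matrix has to be bounded and no auxiliary lemma is needed. We also show that, after retuning the forecaster, a symmetry argument replaces the eigenvalue calculations in six of their seven applications.

## 1 Introduction

Suppose that a forecaster repeatedly picks one of $N$ subsets of a ground set of $d$ elements, such as a matching or a spanning tree of a graph. An opponent assigns a loss in $[0,1]$ to each element, and the forecaster learns only the total loss of the subset it picked. Cesa-Bianchi and Lugosi [4] proposed the strategy COMBAND for this problem. Their main theorem bounds its expected regret after $n$ rounds in terms of the smallest nonzero eigenvalue of a correlation matrix. For many classes of subsets of size at most $B$, the bound is of order $B\sqrt{nd\ln N}$.

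The analysis of such a strategy needs two bounds on the loss estimates, one on their second moment and one on their largest value. The proofs we know obtain these separately, and the latter requires an estimate for the inverse of a matrix that changes from round to round. Our observation is that this separate argument can be dropped. The mean square of the estimate is a multiple of its value at the action just played. If $h$ is the largest absolute value of the scaled estimate, this gives $h^2\le h$ in one line. The same identity gives the second moment upon taking expectations.

Section 2 describes the game and Section 3 compares our argument with earlier ones. The strategy and the theorem appear in Section 4, and the entire proof is in Section 5. Section 6 revisits the applications of [4].

## 2 Statement of the problem

Fix a set $\mathcal S\subseteq\{0,1\}^d$ of $N\ge2$ actions (with one action there is no regret) and a number $B$ such that $\|v\|_1\le B$ for all $v\in\mathcal S$. For $z\in\mathbb R^d$ and $v\in\mathcal S$ we abbreviate $z^\top v$ to $z(v)$. Round $t=1,\dots,n$ runs as follows.

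1. The opponent, who may use the whole past, fixes a hidden vector $\ell_t\in[0,1]^d$.
2. The forecaster draws an action $A_t\in\mathcal S$.
3. The forecaster pays and observes $\ell_t(A_t)\in[0,B]$.

As in [4], the *expected regret* is
$$
R_n=\max_{u\in\mathcal S}\ \mathbb E\sum_{t=1}^n\bigl(\ell_t(A_t)-\ell_t(u)\bigr).
$$
We write $U$ for the linear span of $\mathcal S$, which may be smaller than $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm. Since actions are binary, $\|v\|^2\le B$ on $\mathcal S$.

## 3 Relation to previous work

Exponential weights with forced exploration, and their analysis by a second-order expansion, go back to Auer, Cesa-Bianchi, Freund, and Schapire [1]. The linear loss estimate and the trace bound on its second moment are due to Dani, Hayes, and Kakade [5]. The proof in [4] takes its central regret inequality from an adaptation of [5], which it does not write out. It adds two auxiliary results on pseudo-inverses, and it bounds the estimates through an operator norm and Weyl's inequality.

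The shortest treatments known to us are those of Bubeck, Cesa-Bianchi, and Kakade [3], Bartlett [2], and Lattimore and Szepesvári [7, Chapter 27]. They pass to an action set of full rank and apply a regret inequality for exponential weights. They then compute a second moment and, in a separate step, bound $v^\top P^{-1}w$ over all pairs of actions, where $P$ is the current correlation matrix. In [3] this step uses the smallest eigenvalue of $P$. In [7] it uses the fact that inversion reverses the semidefinite order. The same plan, with a regularized estimate, underlies the recent work of Zhang, Qiu, Scarlett, and Jamieson [10] on kernel bandits.

Our proof keeps the logarithmic potential of [1] and the trace of [5]. Identity (3) below is also familiar: it is part of the second-moment calculation in [3]. What we have not seen elsewhere is its second use, in (4), which removes the separate matrix estimate. No inequality between matrices and no information on the eigenvalues of $P$ is then required. The device of cancelling a supremum from both sides is borrowed from the theory of Nikolskii inequalities, which compare norms on a finite-dimensional function space (see [9] for such inequalities). Finally, we follow the weight of the comparison action through one round directly, so that no regret theorem is quoted.

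## 4 The forecasting strategy

We use the forecaster of [4] without modification.

> **Algorithm** COMBAND
>
> **Parameters:** a distribution $\mu$ with support $\mathcal S$, and numbers $\gamma\in(0,1]$, $\eta>0$.
>
> Start with $q_0$ uniform on $\mathcal S$. In round $t$:
>
> 1. Draw $A_t$ from $p_{t-1}=(1-\gamma)q_{t-1}+\gamma\mu$ and observe $\ell_t(A_t)$.
> 2. Form $P_{t-1}=\sum_v p_{t-1}(v)\,vv^\top$ and $\widetilde\ell_t=\ell_t(A_t)P_{t-1}^+A_t$.
> 3. Set $q_t(v)\propto q_{t-1}(v)\exp\bigl(-\eta\widetilde\ell_t(v)\bigr)$.

Here $P^+$ denotes the pseudo-inverse, and sums over $v$ range over $\mathcal S$.

**Theorem 1** (Cesa-Bianchi and Lugosi [4]). *Let $\mu$ be any distribution with support $\mathcal S$, and let $\lambda$ be the smallest nonzero eigenvalue of $M=\sum_v\mu(v)\,vv^\top$. Put*
$$
\gamma=B\sqrt{\frac{\ln N}{n\lambda(B+d\lambda)}},\qquad \eta=\frac{\gamma\lambda}{B^2}.\tag{1}
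$$
*If $\gamma\le1$, then COMBAND with these parameters satisfies*
$$
R_n\le 2B\sqrt{\Bigl(\frac{B}{d\lambda}+1\Bigr)nd\ln N}.\tag{2}
$$

The condition $\gamma\le1$ only ensures that Step 1 is a mixture. The right-hand side of (2) equals $2n\gamma(B+d\lambda)$. For $\gamma>1$ it therefore exceeds $nB$, and every forecaster satisfies (2).

The value of $\eta$ is the one chosen in the proof in [4]. The factor $n$ in $\gamma$ is missing from the conference text, but it is what optimizing the bound there produces. It cannot be omitted: for $\mathcal S=\{e_1,e_2\}$, uniform $\mu$, and $\ell_t=e_2$, exploration alone costs $\gamma n/2$.

## 5 Proof of Theorem 1

Fix $u\in\mathcal S$ and a round $t$, and let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Write $\ell,A,p,P$ for the quantities used in this round, and $q,q'$ for $q_{t-1},q_t$. Since $\mu$ and $p$ are positive on $\mathcal S$, the quadratic forms of $M$ and $P$ vanish exactly on $U^\perp$. Both matrices therefore have range $U$, and $P^+P=PP^+$ is the orthogonal projection onto $U$.

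The scaled estimate $x=\eta\widetilde\ell_t$ lies in $U$ and solves $Px=\eta\,\ell(A)A$. Taking the inner product with $x$ gives
$$
\sum_v p(v)\,x(v)^2=\eta\,\ell(A)\,x(A).\tag{3}
$$
Let $h=\max_v|x(v)|$. By Cauchy–Schwarz, the definition of $\lambda$, and (3) together with $\gamma\mu\le p$,
$$
h^2\le B\|x\|^2\le\frac B\lambda\sum_v\mu(v)\,x(v)^2\le\frac{B}{\gamma\lambda}\,\eta Bh=h.\tag{4}
$$
Hence $h\le1$. Next, $\mathbb E_t AA^\top=P$ gives $\mathbb E_t x=\eta P^+P\ell$, so $\mathbb E_t\,x(v)=\eta\,\ell(v)$ for all $v\in\mathcal S$. It also shows that the expectation of (3) is
$$
\eta^2\,\mathbb E_t\bigl[\ell(A)^2A^\top P^+A\bigr]\le\eta^2B^2\operatorname{tr}(P^+P)\le\eta^2B^2d.\tag{5}
$$

Since $\ln z\le z-1$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$, the update satisfies
$$
\ln\frac{q'(u)}{q(u)}=-x(u)-\ln\sum_vq(v)e^{-x(v)}\ \ge\ \sum_vq(v)\bigl(x(v)-x(u)-x(v)^2\bigr).
$$
Multiply by $1-\gamma$ and take expectations. As $(1-\gamma)q=p-\gamma\mu\le p$, the squares are bounded by (5), and
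$$
\begin{aligned}
(1-\gamma)\,\mathbb E_t\ln\frac{q'(u)}{q(u)}
&\ge\eta\sum_v\bigl(p(v)-\gamma\mu(v)\bigr)\bigl(\ell(v)-\ell(u)\bigr)-\eta^2B^2d\\
&\ge\eta\,\mathbb E_t\bigl[\ell(A)-\ell(u)\bigr]-\eta\gamma B-\eta^2B^2d.
\end{aligned}
$$
Now take full expectations and sum over $t$. The logarithms add up to $\ln\bigl(Nq_n(u)\bigr)\le\ln N$, so
$$
R_n\le\frac{\ln N}{\eta}+n\bigl(\gamma B+\eta B^2d\bigr).\tag{6}
$$
Under (1), each of the two terms equals $B\sqrt{(B/\lambda+d)\,n\ln N}$. This proves (2). ∎

## 6 Applications

Most of [4] is spent estimating $\lambda$ for seven classes of actions, with $\mu$ uniform. These calculations can be shortened too. Nothing in this section is needed for Theorem 1.

The eigenvalue entered the proof only through the first two inequalities of (4). They say that
$$
\max_v x(v)^2\le\kappa\sum_v\mu(v)\,x(v)^2\qquad\text{for all }x\in U\tag{7}
$$
holds with $\kappa=B/\lambda$. Any other valid constant serves equally well, which yields a bound of the type found in [2, 7].

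**Corollary 2.** *Let $r=\dim U$ and suppose that (7) holds. Put $\eta=B^{-1}\sqrt{\ln N/(n(\kappa+r))}$ and $\gamma=\eta B\kappa$. If $\gamma\le1$, then COMBAND with these parameters satisfies*
$$
R_n\le2B\sqrt{(\kappa+r)\,n\ln N}.
$$

**Proof:** Line (4) becomes $h^2\le(\kappa/\gamma)\,\eta Bh=h$. The trace in (5) equals $r$, so (6) becomes $R_n\le(\ln N)/\eta+n\eta B^2(\kappa+r)$. ∎

As before, the bound exceeds $nB$ when $\gamma>1$.

### 6.1 Transitive classes

Call $\mathcal S$ *transitive* if any action can be carried to any other by a permutation of the coordinates that preserves $\mathcal S$. Six of the classes in [4] have this property:

- For the multitask problem, permute the actions within each game.
- For perfect matchings of $K_{m,m}$, permute the vertices on one side.
- For balanced cuts, Hamiltonian cycles, and stars in a complete graph, permute the vertices.
- For subsets of size $m$, permute the ground set.

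The next statement is an instance of the classical invariance principle for experimental designs (see Kiefer [6]).

**Proposition 3.** *If $\mathcal S$ is transitive and $\mu$ is uniform, then (7) holds with $\kappa=r$.*

With the tuning of Corollary 2, all six classes therefore have
$$
R_n\le2B\sqrt{2rn\ln N}.
$$
This is never larger than (2), because $r\le d$ and $r\lambda\le\operatorname{tr}M\le B$. For subsets of size $m$ it holds for all $1\le m<d$.

**Proof:** A permutation matrix that preserves $\mathcal S$ commutes with $M$, and hence with $M^+$. By transitivity, $v^\top M^+v$ is constant on $\mathcal S$. It thus equals its average, $\operatorname{tr}(M^+M)=r$. The Cauchy–Schwarz inequality for the form $M$ now gives
$$
x(v)^2=(x^\top MM^+v)^2\le(x^\top Mx)(v^\top M^+v)=r\,x^\top Mx.\qquad∎
$$

### 6.2 Spanning trees

The remaining class consists of the spanning trees of $K_m$, with $d=\binom m2$ and $B=m-1$. It is not transitive for $m\ge4$, but its eigenvalue can be read off directly.

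**Proposition 4.** *For the spanning trees of $K_m$, $m\ge3$, and uniform $\mu$, we have $\lambda=1/m$.*

Thus $B/(d\lambda)=2$, and Theorem 1 gives $R_n\le2B\sqrt{3nd\ln N}$.

**Proof:** We use the generalized Cayley formula (see Moon [8]): a spanning forest of $K_m$ with component sizes $m_1,\dots,m_c$ lies in exactly $m^{c-2}m_1\cdots m_c$ spanning trees. A uniform spanning tree therefore contains a given edge with probability $2/m$, two given adjacent edges with probability $3/m^2$, and two given disjoint edges with probability $4/m^2$. In terms of the zero-one vertex–edge incidence matrix $D$, this says
$$
m^2M=(2m-2)I+4\,\mathbf 1\mathbf 1^\top-D^\top D.
$$
The matrix $DD^\top=(m-2)I+\mathbf 1\mathbf 1^\top$ has the simple eigenvalue $2m-2$, and its other eigenvalues equal $m-2$. Since $D^\top D\mathbf 1=(2m-2)\mathbf 1$, the largest eigenvalue of $D^\top D$ on $\mathbf 1^\perp$ is $m-2$. So the smallest eigenvalue of $M$ on $\mathbf 1^\perp$ is $1/m$, while its eigenvalue on $\mathbf 1$ is $4d/m^2>1/m$. ∎

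## 7 Conclusions

We have proved the regret bound for COMBAND, with its original constant, from the identity (3), one trace, and two scalar inequalities. The method is still that of exponential weights. The saving over the textbook argument is that the estimates are bounded by the same identity that gives their second moment. Exploration enters that bound only through the scalar inequality (7), which for transitive classes follows from symmetry alone.
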